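# Choosing Among the Optimal Strategies of Colonel Blotto with Binary Budgets Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In Borel's *Colonel Blotto* game, two players split their troops among battlefields, and each battlefield goes to the larger force. The known general exact algorithms are polynomial in the number of troops, and hence exponential when the budgets are written in binary. Behnezhad, Blum, Derakhshan, Hajiaghayi, Papadimitriou and Seddighin (2019) conjectured that computing one component of a maximin strategy is complete for exponential time.

Maximin strategies are not unique, and we prove the expected-payoff case of the conjecture in the following form. With binary budgets and ties awarded to the stronger player, it is EXP-complete to decide whether *some* exactly optimal strategy of that player uses a given allocation with at least a given probability. This holds even when all battlefields are identical. In the continuous game with $k$ identical battlefields and the same tie rule, the problem is EXP-hard already for budgets $1$ and $3k/4$. The value and one optimal strategy of these games are easy to write down, and we claim no hardness for those two tasks.

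For the discrete game under the same conventions, two more exact problems are EXP-complete in their decision forms: finding the maximin strategy that does best against a given opponent, and computing the value when the weaker player's budget is private information.

## 1 Introduction

The *Colonel Blotto* game goes back to Borel [8] and is a standard model of competition with limited resources. Two players simultaneously allocate *troops* to *battlefields*. A battlefield is taken by whoever sends more troops, and each player wants to maximize the expected total weight of the battlefields taken.

The game is usually regarded as tractable. Roberson [18] solved the continuous game with identical battlefields. Ahmadinejad *et al.* [2] and Behnezhad *et al.* [5] compute exact optimal (i.e., *maximin*) strategies of the discrete game in time polynomial in the numbers of battlefields and troops. Approximately optimal strategies can be found with only a polylogarithmic dependence on the budgets [3], and Bichler and Ghosh [6] recently gave a fully polynomial approximation scheme for the continuous game.

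Behnezhad *et al.* [4] asked for the complexity of the exact problem. A mixed strategy can be too long to print, so they proposed asking for a single *component*, the probability of one specified allocation. They conjectured that this is EXP-complete, both for expected payoff and for the probability of winning a majority. They proved EXP-completeness for a generalization whose payoff is an arbitrary Boolean circuit, a setting close to the succinct zero-sum games of Feigenbaum, Koller and Shor [9]. More recent hardness results [7, 17] establish PPAD-hardness, and concern games that have more than two players or are not constant-sum.

A game can have many maximin strategies, so the possible values of a component form an interval. Following the approach of Gilboa and Zemel [13] to equilibrium problems, we ask whether *some* maximin strategy gives the allocation probability at least $q$. The question also fits the motivation of [4], where every allocation is costly to prepare. A player who has prepared one plan would like to know how often it can be used without giving up any guaranteed payoff.

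We prove that this problem is EXP-complete for expected payoff, with binary budgets and the tie rule of [4], even on identical battlefields. By the time hierarchy theorem, it has no polynomial time algorithm. The difficulty is that such a game is described by three integers and has no circuit in which to hide a computation. We show that its optimal strategies already encode exponential time computations, and that a single allocation can select one of them.

The same construction shows that the *value* of the discrete game becomes EXP-hard to compute exactly when the weaker player's budget is private. We do not settle the complexity of the value, or of finding an arbitrary maximin strategy, in the weighted game with public budgets. We also do not treat the majority objective.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. We identify a multiset with its counting measure, and $|\nu|$ denotes the total mass of a measure $\nu$. A *combination* always has nonnegative real coefficients, which we call weights.

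**The Colonel Blotto game.** We use the uniform model of [4]. There are $k$ battlefields of weight one. Player 1 chooses a nonnegative vector $\mathbf x$ with $\sum_i x_i\le n$, and player 2 chooses a nonnegative vector $\mathbf y$ with $\sum_i y_i\le m$. The entries are integers in the *discrete* game and reals in the *continuous* game. Player 1 receives the number of battlefields with $x_i>y_i$, and player 2 receives the rest. In our instances, player 2 is the stronger player.

**The objective.** A mixed strategy of player 2 *concedes* the supremum, over $\mathbf x$, of player 1's expected payoff against it. It is *maximin* if no strategy concedes less.

**Definition 2.1.** In **Maximin Component**, we are given $k,n,m$, an allocation $\mathbf y^*$ of player 2 and a rational $q$. We must decide whether some maximin strategy of player 2 plays $\mathbf y^*$ with probability at least $q$.

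Throughout, $k$ is written in unary and all other numbers describing a game or a strategy are in binary. The payoff matrix of the discrete game then has exponential size. Each discrete problem in this paper is a linear program of exponential size, and so belongs to EXP.

## 3 Our Results & Techniques

Our main result is the following.

> **Theorem 7.1** (restated informally). *With identical battlefields and ties awarded to player 2, Maximin Component is EXP-complete in the discrete game and EXP-hard in the continuous game.*

The probability $q$ in the reduction is exponentially small, and the proof uses exact optimality. There is therefore no conflict with the approximation algorithms of [3, 6].

**The optimal strategies.** Consider the continuous game with $k$ even and budgets $1$ and $3k/4$. Player 2 secures a battlefield by placing $1$ on it, but cannot secure them all. Call the amount missing from $1$ the *shortfall*. In Roberson's optimal strategy, the nonzero shortfalls are uniformly distributed. It is also optimal to leave a shortfall of exactly $1/2$ on a random half of the battlefields.

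For this range of budgets, Roberson's erratum [18] characterizes the optimal strategies of the weaker player and gives sufficient conditions for the stronger one. We show that a strategy of the stronger player is optimal exactly when the shortfalls have a common marginal that is nonzero with probability $1/2$, and whose nonzero part is symmetric with a *superadditive* distribution function. Such functions are familiar from Gomory's work on integer programming [14], and as dual feasible functions in bin packing [10].

**One allocation determines the marginal.** Requiring one allocation to have probability $q$ places only polynomially many atoms in the marginal. Superadditivity propagates these lower bounds to sums of their positions. We construct a marginal with exponentially many atoms that is completely determined in this way.

**Realizing the marginal is hard.** It remains to decide whether the marginal can be realized while spending the budget exactly on every draw. This is a question of *joint mixability* [19], whose role in Blotto games was developed by Perchet, Rigollet and Le Gouic [16]. For our marginal, it is a fractional packing problem that simulates an exponential time computation. The simulation follows the general principle behind succinct hardness results [15], and uses digit encodings in the style of Garey and Johnson [12].

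**Further results.** The same marginal can be singled out by a linear objective. This gives hardness for choosing the equilibrium strategy that performs best against a known opponent, a baseline in the work on safe exploitation [11]. It also gives hardness of the value when a budget is private, a kind of uncertainty studied by Adamo and Matros [1].

> **Theorems 8.2 and 8.3** (restated informally). *In the discrete game with identical battlefields and ties awarded to player 2, it is EXP-complete to compare either of the following with a given rational: the best payoff of a maximin strategy of player 2 against a given mixed strategy, and the value when player 1's budget is privately drawn from a given distribution.*

### 3.1 Paper Outline

Section 4 characterizes the optimal strategies. Section 5 gives an EXP-hard problem about arithmetic progressions, and Section 6 turns it into a marginal. Section 7 proves the main theorem, and Section 8 proves the further results.

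## 4 Optimal Strategies of the Stronger Player

Fix an odd $t\ge3$ and an even $N\ge2$. Let $\mathcal G(t,N)$ be the game with
$$k=2t,\qquad n=\begin{cases}N-1&\text{(discrete)},\\ N&\text{(continuous)},\end{cases}\qquad m=kn-\frac{tN}{2}.$$
The *shortfall* on battlefield $i$ is $h_i=\max\{n-y_i,0\}$. Every allocation satisfies $\sum_i h_i\ge tN/2$. Given a mixed strategy of player 2, let $\nu_i$ be the law of $h_i$ restricted to $(0,n]$. By bidding $x$ on battlefield $i$, player 1 earns
$$\varphi_i(x)=\Pr[h_i>n-x].$$

**Definition 4.1.** A finite measure $\nu$ on $(0,N)$ is *admissible* if it is invariant under $h\mapsto N-h$ and its distribution function $F(x)=\nu((0,x])$ satisfies
$$F(a)+F(b)\le F(a+b)\qquad\text{whenever } a,b\ge0 \text{ and } a+b<N.$$

**Lemma 4.2.** *The maximin strategies of player 2 in $\mathcal G(t,N)$ concede $1/2$. A strategy is maximin if and only if all the $\nu_i$ equal one admissible measure of mass $1/2$. In that case $\sum_i h_i=tN/2$ almost surely, and in the discrete game $\varphi_i=F$ on $\{0,\dots,n\}$.*

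*Proof.* Suppose a strategy concedes at most $1/2$. Then for $i\ne j$ and every bid $x$,
$$\varphi_i(x)+\varphi_j(n-x)\le \tfrac12. \tag{1}$$
Sum over $x\in\{0,\dots,n\}$ in the discrete game, or integrate over $[0,n]$ in the continuous game. Either way, $\mathbb E h_i+\mathbb E h_j\le N/2$. Averaging over pairs gives $\sum_i\mathbb E h_i\le tN/2$. Hence $\sum_i h_i=tN/2$ almost surely, and (1) is an equality. In the continuous game, this equality and the relations derived from it are understood almost everywhere. In particular, no strategy concedes less than $1/2$.

Since $k\ge3$, equality in (1) makes all $\varphi_i$ equal to one function $\varphi$, and all $\nu_i$ equal to one measure $\nu$. Bids on three battlefields give
$$\varphi(a)+\varphi(b)\le\tfrac12-\varphi(n-a-b)=\varphi(a+b). \tag{2}$$
In the discrete game $\varphi(0)=0$, so $|\nu|=\varphi(n)=1/2$. In the continuous game, letting $a,b\downarrow0$ in (2) gives $\nu(\{N\})=\varphi(0+)=0$, and again $|\nu|=1/2$. Therefore
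$$F(x)=\tfrac12-\varphi(n-x)=\varphi(x).$$
This identity says that $\nu$ is symmetric. Together with (2), it gives superadditivity. In the discrete case we pass from integers to reals by rounding down, and in the continuous case we remove the exceptional null set by right continuity.

Conversely, let all $\nu_i$ equal an admissible $\nu$ of mass $1/2$. By symmetry, $\varphi_i(x)$ is $F(x)$ in the discrete game and $F(x-)$ in the continuous game. Superadditivity gives $\sum_i\varphi_i(x_i)\le1/2$ whenever $\sum_i x_i\le n$. Such a strategy exists: leave a shortfall of $N/2$ on a uniformly random set of $t$ battlefields. ∎

**Definition 4.3.** A *bin* is a multiset of at most $k$ numbers in $(0,N)$ with sum $tN/2$. It is *regular* if it has exactly $t$ elements. A finitely supported measure is *packable* if it is a combination of bins.

Assigning the elements of a bin to distinct battlefields as shortfalls, and placing $n$ troops on every other battlefield, uses exactly $m$ troops.

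**Observation 4.4.** *Suppose each element of a regular bin has a set of at least $t$ permitted battlefields. Then there is a random assignment of the elements to distinct battlefields in which each element is uniform on its permitted set.*

*Proof.* The desired probabilities form a $t\times k$ matrix with row sums one and column sums at most one. By the Birkhoff–von Neumann theorem, it is a convex combination of injective assignments. ∎

## 5 Zero-Sum Tuples in Arithmetic Progressions

For the rest of the paper, fix a language in EXP. Inputs in the language are *yes-instances*, and the others are *no-instances*. An *$L$-tuple* is a multiset of $L$ integers with sum zero.

**Lemma 5.1.** *From an input, one can compute in polynomial time an integer $L\ge2$, an $L$-tuple $B_0$, and progressions of integers*
$$A_g=\{\alpha_g+xd_g: x=0,\dots,2^{\ell_g}-1\},\qquad d_g\ne0,\quad g\in[r],$$
*with $L$ and the $\ell_g$ polynomially bounded, whose multiset union $\sigma$ has the following properties.*

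1. *The elements of $\sigma$ sum to zero, and $L$ divides $|\sigma|$.*
2. *For a yes-instance, $\sigma-B_0$ is a combination of $L$-tuples.*
3. *For a no-instance, $\sigma$ is not a combination of $L$-tuples.*

*Proof.* **Step 1: A linear system.** Take a deterministic one-tape machine that decides the language in exponential time. Write its configurations as rows of a common exponential width $w$, with blank margins that the head never visits. Concatenate the rows into a string $z_0z_1\cdots z_{i^*}$.

With the usual normalization, $z_0\cdots z_w$ is known and consists of polynomially many constant runs, the machine accepts exactly when $z_{i^*}$ is a designated symbol $\mathrm{acc}$, and a fixed rule $f$ gives
$$z_i=f(z_{i-w-1},z_{i-w},z_{i-w+1})\qquad(w<i\le i^*).$$

Introduce nonnegative variables $X(i,z)$ for every position and symbol. For $i>w$, also introduce $Y(i,\omega)$ for every triple of symbols $\omega=(\omega_{-1},\omega_0,\omega_1)$. Impose $X(i,z_i)=1$ for $i\le w$, impose $X(i^*,\mathrm{acc})=1$, and impose
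$$\sum_zX(i,z)=1,\qquad \sum_\omega Y(i,\omega)=1,$$
$$X(i-w+o,z)+\sum_{\omega:\,\omega_o\ne z}Y(i,\omega)=1,\qquad X(i,z)+\sum_{\omega:\,f(\omega)\ne z}Y(i,\omega)=1$$
for all applicable $i$, all $z$, and $o\in\{-1,0,1\}$. By induction on $i$, every nonnegative solution is the indicator of the true computation. So the system is feasible exactly for yes-instances.

The variables and equations form polynomially many families, each indexed by an interval. Cut the variable families into polynomially many pieces so that the variables of a piece occur in the same equation families. The system becomes
$$\sum_{v:\;j-s_{ve}\in I_v}a_{ve}\,x(v,j-s_{ve})=\beta_{ej}\qquad\text{for all } e \text{ and all } j\in\mathbb Z. \tag{3}$$
Here $v$ is a variable family with index interval $I_v$, and $e$ is an equation family. We have $a_{ve}\in\{0,1\}$, and $s_{ve}$ is a shift, taken to be $0$ if $a_{ve}=0$. The right side $\beta_{ej}$ is $1$ on the index interval of $e$ and $0$ elsewhere. Let $n_{ej}$ be the number of terms in (3), and let $n'_{ej}\ge\beta_{ej}$ be the number of terms with $a_{ve}=1$.

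**Step 2: Vectors.** The *classes* are the families $v$ and the pairs $(e,\gamma)$ with $\gamma\in\{0,1\}$. Each class $c$ has a count coordinate and an index coordinate. Let $\langle c,i\rangle$ be the vector with $1$ and $i$ in these coordinates and zeros elsewhere. Each $e$ has one more coordinate, with unit vector $\mathbf u_e$. Form a multiset of vectors as follows.

- For each $v$, $i\in I_v$ and $\gamma\in\{0,1\}$, include a *head* $-\langle v,i\rangle-\sum_e\langle(e,\gamma),i+s_{ve}\rangle$.
- For each $v$, $i\in I_v$ and $b\in\{0,1\}$, include a *link* $\langle v,i\rangle-b\sum_ea_{ve}\mathbf u_e$.
- For each $e,\gamma,j$, include $n_{ej}$ *slots* $\langle(e,\gamma),j\rangle+b\,\mathbf u_e$ with $b\in\{0,1\}$. The number with $b=1$ is $\beta_{ej}$ if $\gamma=0$, and $n'_{ej}-\beta_{ej}$ if $\gamma=1$.

Let $L$ be the number of equation families plus two. There are $L$ vectors per head, and the sum of all the vectors is zero.

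The count coordinates of a head sum to $1-L$, and those of any other vector sum to $1$. So $L$ vectors with sum zero include exactly one head, say $(v,i,\gamma)$. The rest must be a link $(v,i,b)$ and, for every $e$, the slot $\langle(e,\gamma),i+s_{ve}\rangle+ba_{ve}\mathbf u_e$. Call this multiset $B(v,i,\gamma,b)$.

A combination of these multisets covers the heads and links exactly when it has the following form. For some $x(v,i)\in[0,1]$, the weight of $B(v,i,\gamma,b)$ is $x(v,i)$ if $\gamma\ne b$, and $1-x(v,i)$ if $\gamma=b$. It then covers the slots exactly if and only if (3) holds. Let $B_0$ be the multiset with $\gamma=0$ and $b=1$ for the variable $X(0,z_0)$. It has weight one in any solution.

**Step 3: Integers.** Read each vector as the digits of an integer, in a base larger than $L$ times the largest absolute entry. This keeps distinct vectors distinct and preserves exactly the zero sums of $L$ vectors. Each family of vectors is affine in its index with nonzero slope. Its multiplicity is polynomially bounded, and is constant on each of polynomially many intervals. Splitting these intervals into pieces whose lengths are powers of two gives the $A_g$. ∎

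## 6 A Marginal That Is Hard to Pack

This section proves the following theorem. We use $\epsilon=1$ in Section 7 and $\epsilon=0$ in Section 8.

**Theorem 6.1.** *Let $\epsilon\in\{0,1\}$. From an input, one can compute in polynomial time a polynomially bounded odd $t\ge3$, an even $N$, a description of integers*
$$0=p_0<p_1<\dots<p_{J+1}=N$$
*from which each $p_j$ is computable in polynomial time, a list of indices in $[J]$ called generators, and a regular bin $Z$. With $\mu=\{p_1,\dots,p_J\}$, they satisfy the following.*

- **(a)** *The measure $\mu$ is admissible.*
- **(b)** *For all $j\in[J]$, we have $p_j\le p_{j-1}+p_1<p_{j+1}$.*
- **(c)** *Given $j\in[J]$, one can compute in polynomial time a multiset $S_j$ of generators, with multiplicities in binary, such that $\sum_{a\in S_j}a=j$ and $\sum_{a\in S_j}p_a=p_j$.*
- **(d)** *Every element of $Z$ belongs to $\mu$, and $p_j\in Z$ for every generator $j$.*
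- **(e)** *The measure $\rho=\mu-\frac{\epsilon}{k}Z$ is a combination of regular bins for a yes-instance, and is not packable for a no-instance.*

**The construction in a nutshell.** We arrange the atoms of $\mu$ in the rows of a table. The size $p_j$ of an atom records its row, its approximate column, and a code. The codes determine which atoms can share a bin, and the rows carry the integers of Lemma 5.1. The columns let us have many atoms with the same row and code, all generated by repeatedly adding $p_1$.

### 6.1 Colors and Patterns

Take the output of Lemma 5.1 and put $s=L+r+\sum_g\ell_g$. Set $\tau=C_0s^2$ for a sufficiently large absolute integer constant $C_0\ge1000$, and set $t=8\tau+1$. Multiply all the $A_g$ and $B_0$ by $2t$, keeping the same notation.

The *colors* are the *background* colors $\mathsf b_0,\dots,\mathsf b_r$, the *digit* colors $\mathsf d_{g,h}$ for $0\le h<\ell_g$, and one *filler* color. There are also *leaders* of the types below. Each leader *requires* $t-1$ colored atoms: those listed, and fillers for the remainder.

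| Type | Number of leaders | Row of the leaders | Required non-fillers |
|---|---|---|---|
| select $g$ | $2^{\ell_g+1}$ | $\alpha_g+2-t$ | $\mathsf b_g$ and each $\mathsf d_{g,h}$ |
| cancel $g$ | $2(R-2^{\ell_g})$ | $3-t$ | $\mathsf b_g$ and $\mathsf b_0$ |
| test | $2\lvert\sigma\rvert/L$ | $L+1-t$ | $L$ atoms of $\mathsf b_0$ |

The rows are numbered $-H,\dots,H$, and $R=2H+1$. Every row has $2r$ atoms of color $\mathsf b_0$ and two of each $\mathsf b_g$ with $g\ge1$. Color $\mathsf d_{g,h}$ has $2^{\ell_g}$ atoms in row $1$ and $2^{\ell_g}$ atoms in row $1+2^hd_g$. All fillers lie in row $1$.

Row $i$ is *special* if $i$ or $-i$ is the row of a leader, a digit atom or a filler. There are $O(s)$ special rows, and none is divisible by $2t$. Choose $H$ to be a multiple of $t$ that is at least $100$ times the absolute value of every special row and of every element of $\sigma$ and $B_0$. Let $\Lambda$ be the total number of leaders.

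Leaders, background atoms and digit atoms are *essential*. The *kind* of an essential atom is its type or color together with its row. Let $\kappa$ be the multiset of kinds of all essential atoms. A *pattern* is a multiset of kinds occurring in $\kappa$ that consists of one leader and its required non-fillers, and satisfies
$$(\text{sum of the rows})+(\text{number of required fillers})=0. \tag{4}$$
Explicitly:

- A select-$g$ pattern has $\mathsf b_g$ in row $-(\alpha_g+xd_g)$, where its digit atoms give the binary expansion of $x$.
- A cancel-$g$ pattern has $\mathsf b_0$ in some row $a$ and $\mathsf b_g$ in row $-a$.
- In a test pattern, the rows of the $\mathsf b_0$ atoms form an $L$-tuple.

We *reserve* two copies of each of the following patterns. For every $g$, take the select-$g$ patterns with $x=0$ and $x=2^{\ell_g}-1$, and the cancel-$g$ patterns with $a$ special or $a=\pm H$. Also take the test pattern of $B_0$. Let $\kappa'$ be $\kappa$ minus $\epsilon/k$ times the sum of the reserved copies.

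**Observation 6.2.** *The mass of each non-filler color in $\kappa'$ equals the total amount that the leaders of $\kappa'$ require. Equation (4), weighted by mass, holds for $\kappa'$ as a whole.*

*Proof.* Both statements are linear and hold for patterns, so it suffices to check them for $\kappa$. The first follows from the table. In the second, the background rows sum to zero, and the row of each cancel or test leader offsets its fillers. The select-$g$ leaders, with their fillers and digit atoms, contribute
$$2^{\ell_g+1}\alpha_g+2^{\ell_g}(2^{\ell_g}-1)d_g=2\sum_{a\in A_g}a.$$
These contributions sum to zero by Lemma 5.1. ∎

**Claim 6.3.** *The measure $\kappa'$ is a combination of patterns if and only if the input is a yes-instance.*

*Proof.* For a yes-instance, give weight two to every select pattern and to every cancel-$g$ pattern with $a\notin A_g$. All that remains of $\kappa$ is mass
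$$2r-2\,|\{g:a\notin A_g\}|=2\sigma(a)$$
of color $\mathsf b_0$ in each row $a$. Lemma 5.1 covers this by test patterns, with weight at least two on $B_0$. No special row, and neither of $\pm H$, belongs to any $A_g$. So every reserved pattern has weight at least two, and we can subtract the reserved copies with weight $\epsilon/k$ each.

Conversely, if $\kappa'$ is a combination of patterns, so is $\kappa$. The select-$g$ patterns have total weight $2^{\ell_g+1}$ and use $\mathsf b_g$ only in the rows $-A_g$, so they exhaust $\mathsf b_g$ there. The cancel-$g$ patterns must use the rest of $\mathsf b_g$, and hence mass two of $\mathsf b_0$ in each row outside $A_g$. The test patterns then express $2\sigma$ as a combination of $L$-tuples. ∎

### 6.2 The Atoms

**Codes.** Number the colors $0,\dots,K-1$, and give color $c$ the *code* $(4t+1)^c$. The code of a leader is minus the sum of the codes of the $t-1$ atoms it requires. We also use *centers*, which have code $0$. Thus colored atoms have odd codes, while leaders and centers have even codes.

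Put $P=2t^2(4t+1)^K$. Any $k$ codes, with any signs, sum to less than $P$ in absolute value. A coded atom has *label* $P$ plus its code. All remaining atoms are uncoded *spacers*, either *low* with label $0$ or *high* with label $2P$.

**The table.** Choose the least $W\ge1000\,t(\Lambda+R)$ such that $U=2W+1$ satisfies
$$U\equiv t+2-2\epsilon\tau\pmod{2t}.$$
Let $G=RU-1$ and $J=G-1$. Row $i\in[-H,H]$ and column $u\in[-W,W]$ correspond to the index
$$j=(H+i)U+(W+u)\in\{0,\dots,G\}.$$
The atoms are the indices in $[J]$. The *mirror* of $j$ is $G-j$, in row $-i$ and column $-u$. It will always have the opposite code, or be a spacer of the opposite sort. The mirror of a center is a center. Mirrors of leaders and of colored atoms are not themselves counted as leaders or colored atoms.

The total number of centers will be
$$C=\frac{J+2\epsilon\tau}{t}-2\Lambda. \tag{5}$$
This is an odd integer, by the choice of $U$ and because $R\equiv1\pmod{2t}$. Write $C=RC_1+2C_2$ with $C_1$ odd and $2\le C_2\le R+1$. Then $1\le C_1\le U/t$.

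Every row starts with the same default labels $\lambda_0(u)$, listed in nondecreasing order: low spacers, the mirrors of $4r$ background atoms, $C_1$ centers, the $4r$ background atoms, and high spacers. We use equally many low and high spacers, so $\lambda_0(-u)=2P-\lambda_0(u)$. The coded columns satisfy $|u|\le W/10$.

We then overwrite some intervals of spacers, called *windows*.

- In row $1$, the columns with $W/5\le|u|\le W/2$ form two windows of fillers.
- Each kind of leader or digit atom gets one window in its row, whose length is its number of atoms. One more window, in row $1$, holds $C_2$ centers. These windows lie in the columns $[3W/5,4W/5]$ and are separated by at least two spacers. They fit by the choice of $W$.
- The mirror image of each of the above windows is also a window, with the opposite code.

The windows are disjoint and have length at least two. Their number is even and at most $t$. Let $\lambda(j)$ be the resulting label of $j$.

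**Sizes.** The difference $\lambda(j)-\lambda_0(u)$ is a nonzero constant on each window and is zero elsewhere. As $j$ grows, it therefore decreases exactly once per window. Let $\zeta(j)$ count the decreases up to and including index $j$. Put $T=10tRP$ and define
$$e(j)=4P(H+i)+\lambda(j),\qquad p_j=(j-\zeta(j))\,T-e(j),\qquad N=p_G. \tag{6}$$

**Claim 6.4.** *The sequence $p_j$ is strictly increasing, $N$ is even, and (a) and (b) hold.*

*Proof.* Write $p_j=jT-D_0(j)-D_1(j)$, where
$$D_0(j)=4P(H+i)+\lambda_0(u),\qquad D_1(j)=\lambda(j)-\lambda_0(u)+T\zeta(j).$$
Both functions are nondecreasing and vanish at $0$ and $1$, so $p_1=T$. The increments of $D_0$ are at most $2P$. The nonzero increments of $D_1$ are less than $T$ and occur at window boundaries. None of them coincides with, or is adjacent to, another nonzero increment of $D_0$ or $D_1$. So two consecutive increments of $D_0+D_1$ sum to less than $T$. This gives strict monotonicity and (b).

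Mirroring negates $\lambda-\lambda_0$, so the increments of this difference at $j$ and at $G+1-j$ agree. Hence each of $\zeta,D_0,D_1$ satisfies $D(j)+D(G-j)=D(G)$. It follows that $p_j+p_{G-j}=N$ and
$$\frac N2=\frac{G-\zeta(G)}2\,T-(4H+1)P. \tag{7}$$
This is an integer because $G$ and $\zeta(G)$ are even.

Suppose a nonnegative nondecreasing function $D$ on $\{0,\dots,M\}$ vanishes up to $M/3$ and satisfies $D(a)+D(M-a)=D(M)$. Then $D$ is superadditive. Indeed, let $a+b\le M$. If $a$ or $b$ is at most $M/3$, monotonicity suffices. Otherwise
$$D(a+b)=D(M)=D(a)+D(M-a)\ge D(a)+D(b).$$
This applies to $D_1$, since special rows satisfy $|i|\le H/100$. It also applies to $\lambda_0$ as a function of $W+u$. When adding two indices causes a carry into the row, $D_0$ gains $4P$, which is at least the sum of any two labels. So $D_0$ is superadditive as well, and $p_{a+b}\le p_a+p_b$ whenever $a+b\le G$.

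Finally, let $x+y<N$, and suppose $\mu$ has $a$ atoms up to $x$ and $b$ atoms up to $y$. Then $p_a+p_b<N$, so $a+b<G$ by symmetry. Thus $p_{a+b}\le x+y$, which proves (a). ∎

**Generators.** The generators are the indices $1$ and $U$, the first index of every row that follows a special row, and every index at which the label changes within row $-H$ or within a special row. There are $O(s^2)$ of them.

**Claim 6.5.** *Property (c) holds.*

*Proof.* Let $j$ be a non-generator. By (6), one of three rules applies.

- If $j$ begins a row, then $p_j=p_{j-U}+p_U$.
- Otherwise, if its row is $-H$ or special, then $p_j=p_{j-1}+p_1$.
- Otherwise $p_j=p_a+p_{j-a}$, where $a$ begins the row of $j$, and $j-a$ lies in row $-H$.

Consecutive uses of the first rule, or of the second, can be carried out at once. A constant number of such steps reduces $j$ to generators. ∎

**The bin $Z$.** Replace each kind in the reserved copies of patterns by an atom of that kind. Do so in such a way that we use both ends of every leader window and digit window, and all background atoms in the special rows and in rows $\pm H$. The two copies of each reserved pattern suffice for this. Add every generator that is a spacer, a center, a filler or the mirror of a filler. Then add the mirror of every entry so far.

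The result is a symmetric multiset that contains every generator. It has $O(s^2)$ entries, which is at most $\tau$ by the choice of $C_0$. Add copies of the center $G/2$ until exactly $4\tau+1$ entries have an even code. Then add pairs of spacers $\{1,G-1\}$ until there are $t$ entries in total.

Let $Z$ be the multiset of their sizes. It is symmetric, so it is a regular bin, and (d) holds. From now on we identify atoms with their sizes. The measure $\rho$ is symmetric and gives every atom mass at least $1/2$. Its restriction to the essential atoms, grouped by kind, is $\kappa'$. By (5), its total mass on atoms with an even code is
$$C+2\Lambda-\frac{\epsilon(4\tau+1)}{2t}=\frac{J-\epsilon/2}{t}=\frac{|\rho|}{t}. \tag{8}$$

### 6.3 From a Packing to Patterns

**Lemma 6.6.** *If $\rho$ is packable, then $\kappa'$ is a combination of patterns.*

*Proof.* Fix a packing and consider its bins of positive weight. Reducing (6) and (7) modulo $T$ shows that each bin $B$ satisfies
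$$\sum_{j\in B}e(j)=t(4H+1)P. \tag{9}$$
The congruence is an equality because both sides lie in $[0,T)$.

Reducing (9) modulo $P$ shows that the codes in $B$ sum to zero. Reducing it modulo $2P$ then shows that $B$ has an odd number of coded atoms. The number of odd codes is even, so $B$ has at least one atom with an even code. Since $\rho$ is symmetric, its total size is $|\rho|N/2$, and so the bins have total weight $|\rho|/t$. By (8), each bin has exactly one atom with an even code.

Consider a bin in which this atom is a leader. For each color, take the number of atoms of that color, minus the number of mirrors of such atoms, minus the number the leader requires. These integers are at most $3t$ in absolute value, and they are the coefficients of an expansion of zero in base $4t+1$. They therefore all vanish. So the bin contains all the colors that its leader requires, with multiplicity. *Mark* the leader and $t-1$ atoms that meet its requirements.

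By Observation 6.2, the marked mass of each non-filler color is the entire mass of that color. So the marked essential atoms, summed over these bins with their weights, give exactly $\kappa'$. Let $a(B)$ be the sum of the rows of the marked atoms in $B$. Fillers lie in row $1$, so Observation 6.2 also shows that the weighted sum of the $a(B)$ is zero.

The marked atoms contribute $t(4H+1)P+4P\,a(B)$ to (9), and every other atom contributes a nonnegative amount. Hence $a(B)\le0$ in each of these bins, and therefore $a(B)=0$. The marked essential atoms of each bin thus form a pattern. ∎

### 6.4 From Patterns to a Packing

Define the *offset* of an atom $j$ in row $i$ and column $u$ as $o(j)=u-\zeta(j)+\zeta(G)/2$. The difference $o(j)-u$ is at most $t\le W/1000$ in absolute value. It is constant on each window and on each non-special row. By (6) and (7),
$$p_j-\frac N2=i\,(UT-4P)+o(j)\,T-(\lambda(j)-P). \tag{10}$$
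So a multiset of atoms has average size $N/2$ if its rows, its offsets and its values of $\lambda-P$ each sum to zero.

**Lemma 6.7.** *If $\kappa'$ is a combination of patterns, then $\rho$ is a combination of regular bins.*

*Proof.* We describe the bins by random choices and take expectations.

**Step 1: Bins with leaders.** In each pattern, replace every kind by a random atom of that kind, with probability proportional to $\rho$. This uses every essential atom exactly. We now add the required fillers. The rows and the codes will then sum to zero, so it remains to make the offsets sum to zero.

If the number of required fillers is odd, first add one uniformly random filler. At most $s+3$ atoms have been chosen, so their offsets sum to at most $tW/90$ in absolute value. At least $t/3$ pairs of fillers remain. We can therefore give each pair an integer target $x$, with $|x|\le W/20$, so that the targets cancel the offsets chosen so far.

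Every integer with absolute value in $[W/4,2W/5]$ is the offset of exactly one filler. For a pair with target $x$, choose a uniform integer $v\in[0.3W,0.35W]$ and take the fillers with offsets $v$ and $x-v$. By (10), the result is a regular bin.

Each random choice hits a given filler with probability at most $25/W$. The bins have total weight at most $\Lambda$, so each filler is used to an extent of at most $25t\Lambda/W\le1/2$. Include also the mirror image of every bin, with the same weight. These cover the mirrors of the essential atoms.

**Step 2: Triples with centers.** Take a center with row $i$ and offset $o$, so that $|o|\le0.81W$. We join it to a low spacer and a high spacer whose rows sum to $-i$ and whose offsets sum to $-o$. Such a triple has average size $N/2$.

There are at least $H+1$ ordered pairs of rows with sum $-i$, and at least $H/2$ of them avoid the special rows. In a non-special row, the high spacers realize all integer offsets in $[0.11W,0.99W]$, and the low spacers realize their negatives. This gives at least $W/20$ choices of offsets. In total there are at least $HW/40$ disjoint suitable pairs. Choose one uniformly, and give the triple weight equal to the $\rho$-mass of its center.

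By (8), the centers have total $\rho$-mass $C'\le RU/t\le9HW/t$. So each spacer is used to an extent of at most $360/t\le1/2$. Average this family of triples with its mirror image. The new family is symmetric, obeys the same bound, and still covers each center exactly.

**Step 3: The remaining atoms.** Let $\rho'$ be what remains of $\rho$. It is nonnegative and symmetric. Each bin and each triple has exactly one atom with an even code, and all such atoms are covered. By (8), $|\rho'|=(t-3)C'$.

Add to each triple $(t-3)/2$ pairs $\{j,G-j\}$, with each $j$ drawn with probability proportional to $\rho'$. Each triple becomes a regular bin, and $\rho'$ is used exactly. ∎

Claim 6.3 and Lemmas 6.6 and 6.7 give (e). All parameters have polynomial bit length, and there are polynomially many windows. This completes the proof of Theorem 6.1.

## 7 The Complexity of a Maximin Component

We first show that the generators determine the whole marginal. Put $q=1/(2J)$, so that $q\mu$ is admissible and has mass $1/2$.

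**Lemma 7.0.** *Let $\nu$ be admissible with mass $1/2$ and distribution function $F$. Suppose that every generator $j$ satisfies $\nu(\{p_j\})\ge q$ or $F(p_j)\ge jq$. Then $\nu=q\mu$.*

*Proof.* We show by induction that $F(p_j)\ge jq$ for all $j\in[J]$. For a generator, either this is assumed or $F(p_j)\ge F(p_{j-1})+q$. For any other $j$, property (c) and superadditivity give
$$F(p_j)\ge\sum_{a\in S_j}F(p_a)\ge jq.$$
Thus $F$ is everywhere at least the distribution function of $q\mu$. By symmetry, both functions have integral $N/4$ over $(0,N)$. They are right continuous, so they are equal. ∎

**Theorem 7.1.** *With identical battlefields and ties awarded to player 2, Maximin Component is EXP-complete in the discrete game with binary budgets. It is EXP-hard in the continuous game, even with $n=1$ and $m=3k/4$. Both statements also hold with "exactly $q$" in place of "at least $q$".*

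*Proof.* Apply Theorem 6.1 with $\epsilon=1$, and take either version of $\mathcal G(t,N)$. Let $\mathbf y^*$ have the elements of $Z$ as its shortfalls on the first $t$ battlefields, and $n$ troops on each of the others.

Suppose a maximin strategy plays $\mathbf y^*$ with probability at least $q$. By Lemma 4.2, it has one admissible marginal $\nu$ on all battlefields. By (d), $\nu(\{p_j\})\ge q$ for every generator $j$, so Lemma 7.0 gives $\nu=q\mu$. The nonzero shortfalls almost surely form a bin, and the expectation of this bin is $kq\mu$. Removing probability $q$ from $\mathbf y^*$ expresses $kq\mu-qZ=kq\rho$ as a combination of bins. By (e), the input is a yes-instance.

Conversely, for a yes-instance write $\rho=\sum_Bc_BB$ with regular bins $B$. Play $\mathbf y^*$ with probability $q$, and choose bin $B$ with probability $kq\,c_B$. These probabilities sum to
$$q+kq\,\frac{J-1/2}{t}=2Jq=1.$$
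Place the chosen bin by Observation 4.4, permitting an element $z$ on the battlefields where $\mathbf y^*$ does not have shortfall $z$. There are $k-Z(z)\ge t$ of these, where $Z(z)$ is the multiplicity of $z$ in $Z$. On each of them, shortfall $z$ has probability
$$\frac{kq\,\rho(z)}{k-Z(z)}=q.$$
On each of the other battlefields it has probability $q$, coming from $\mathbf y^*$. So every $\nu_i$ equals $q\mu$, and the strategy is maximin by Lemma 4.2. It plays $\mathbf y^*$ with probability exactly $q$.

In the continuous game, dividing all troop counts by $N$ gives $n=1$ and $m=3k/4$. Membership in EXP for the discrete game was noted in Section 2. ∎

## 8 Further Complexity Results

In this section the game is the discrete $\mathcal G(t,N)$, obtained from Theorem 6.1 with $\epsilon=0$. As in Section 7, a strategy with every $\nu_i$ equal to $q\mu$ exists exactly for yes-instances. Indeed, such a strategy yields a packing of $\mu$, and regular bins can be placed uniformly at random. We now select this marginal with a linear objective.

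For each generator $j\ge2$, let $y_j=p_{j-1}+p_1$. Let $\mathcal L$ be the list consisting of the pairs
$$\big(\{p_j\},\,y_j\big)\qquad\text{and}\qquad\big(\{p_1\}+\{p_a:a\in S_{j-1}\},\,y_j\big)$$
for all these generators, together with the pair $\big(\{p_a:a\in S_J\},\,n\big)$. In each pair $(S,y)$, the multiset $S$ has sum at most $y$, and $y\le n$ by (b).

Form a multiset that contains, for each $(S,y)\in\mathcal L$, the number $y$ and the numbers $n-x$ for $x\in S$. Normalize it to a probability distribution $\gamma$ on $\{0,\dots,n\}$, and set
$$v=\frac{\sum_{\mathcal L}|S|}{2\sum_{\mathcal L}(|S|+1)}.$$
The support of $\gamma$ has polynomial size, and $\gamma$ and $v$ are computable in polynomial time.

**Lemma 8.1.** *For every maximin strategy, with marginal $\nu$ and distribution function $F$, we have $\mathbb E_{x\sim\gamma}F(x)\ge v$. Equality holds if and only if $\nu=q\mu$.*

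*Proof.* For each $(S,y)\in\mathcal L$, superadditivity gives $\sum_{x\in S}F(x)\le F(y)$. Since $F(n-x)=1/2-F(x)$, this reads
$$F(y)+\sum_{x\in S}F(n-x)\ge\frac{|S|}2. \tag{11}$$
Summing over $\mathcal L$ proves the inequality. For $\nu=q\mu$ we have $F(y_j)=jq$ by (b), so all of (11) are tight by (c).

Conversely, suppose all of (11) are tight. Then every generator $j\ge2$ satisfies
$$F(p_j)=F(y_j)=F(p_1)+\sum_{a\in S_{j-1}}F(p_a).$$
By induction, $F(p_j)=jF(p_1)$ for every generator. The last pair of $\mathcal L$ gives $JF(p_1)=1/2$, so $F(p_1)=q$. Lemma 7.0 now applies. ∎

**Theorem 8.2.** *Consider the discrete game with identical battlefields, binary budgets and ties awarded to player 2. Given an explicitly listed mixed strategy $\xi$ of player 1 and a rational $v$, it is EXP-complete to decide whether some maximin strategy of player 2 holds $\xi$ to expected payoff at most $v$.*

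*Proof.* Let $\xi$ draw $x$ from $\gamma$, and place $x$ troops on the first battlefield and none elsewhere. Against a maximin strategy it earns $\mathbb E_\gamma F$. By Lemma 8.1, this can be at most $v$ exactly for yes-instances. ∎

Finally, suppose that player 1's budget is drawn from a publicly known distribution, and that only player 1 sees the outcome. The *value* of this game is the minimum, over player 2's mixed strategies, of player 1's expected best-response payoff.

**Theorem 8.3.** *Consider the discrete game with identical battlefields and ties awarded to player 2, in which player 1's budget is privately drawn from an explicitly listed distribution on binary integers. It is EXP-complete to decide whether the value is at most a given rational.*

*Proof.* Let $\eta=1/(4N)$. Player 1's budget is $n$ with probability $1-\eta$, and is drawn from $\gamma$ otherwise. The threshold is $v^*=(1-\eta)/2+\eta v$.

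Against a maximin strategy of $\mathcal G(t,N)$, a best response with budget $x$ earns exactly $F(x)$, by superadditivity. By Lemma 8.1, some such strategy holds player 1 to at most $v^*$ exactly for yes-instances. It remains to show that every other strategy yields more than $v^*$.

Take a strategy that concedes $1/2+\Delta$ against budget $n$, where $\Delta>0$. Let $\varphi$ be the average of its functions $\varphi_i$. Bidding on three random distinct battlefields shows that
$$\varphi(a)+\varphi(b)+\varphi(n-a-b)\le\tfrac12+\Delta.$$
In particular, each of the $N$ numbers $\varphi(x)+\varphi(n-x)$ is at most $1/2+\Delta$. Their average is at least $1/2$, because $\sum_ih_i\ge tN/2$. So each is at least $1/2-n\Delta$, and therefore
$$\varphi(a)+\varphi(b)\le\varphi(a+b)+N\Delta.$$
By these two estimates and the monotonicity of $\varphi$, inequality (11) holds for $\varphi$ with an error of at most $2|S|N\Delta$. Hence $\mathbb E_\gamma\varphi\ge v-2N\Delta$. With budget $x$, player 1 can earn at least $\varphi(x)$. His expected payoff is thus at least
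$$(1-\eta)\left(\tfrac12+\Delta\right)+\eta\,(v-2N\Delta)=v^*+\left(\tfrac12-\eta\right)\Delta>v^*.\qquad∎$$
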